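# How light must the tip of a compliant wrist be? A sharp logarithmic law for contact-triggered position-force tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heck, Saccon, van de Wouw and Nijmeijer proposed a compliant wrist with a light tip for switched position-force tracking against a stiff wall. They tuned it with a reduced-order model that omits the tip. We determine the tracking error caused by this omission, for one contact direction, fixed arm, wrist and feedback parameters, and wall damping no larger than the wrist damping $b_t$. Suppose that the reduced error dynamics is exponentially stable under arbitrary switching, that the feedforward is exact for the reduced model, and that the controller switches on tip contact. For tip mass $M_t$ and wall stiffness $k_e$, the worst-case steady-state error of the full model is then of exact order

$$\frac{b_t}{k_e}+\frac{M_t}{b_t}\left(1+\ln\Big(1+\frac{\sqrt{M_tk_e}}{b_t}\Big)\right)$$

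whenever this quantity is small. As $M_t\to0$ and $k_e\to\infty$, the error vanishes if and only if $M_t\ln k_e\to0$. The logarithm comes from a bouncing phase after impact, whose duration we find asymptotically. Holding the force mode for a time $M_t/b_t$ after each contact removes the logarithm. Switching on the arm position instead leaves an error that stays bounded away from zero.

## 1 Introduction

Robots used for assembly, polishing or teleoperation make and break contact with hard surfaces while following time-varying commands. Heck et al. [1] studied a controller for such tasks that switches between motion control and force control. For a rigid arm, their worst-case switching condition requires very large controller damping. They therefore attached a light tip to the arm by a spring and a damper.

The resulting model has order four. In [1] it is reduced to order two, separately in free motion and in contact, under the conditions

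$$M_t\ll M,\qquad k_t\ll k_e,\qquad b_e\ll b_t,\qquad b_t/k_e\ll1\ \mathrm{s}.\tag{1}$$

Here $M$ is the arm mass, $k_t$ the wrist stiffness and $b_e$ the wall damping. The use of the reduced model across transitions is supported by simulations, in which the tip is seen to bounce.

Conditions (1) suggest that a lighter tip and a stiffer wall both improve the approximation. We ask how light the tip has to be *for a given wall*. It turns out that, beyond a certain stiffness, a stiffer wall demands a lighter tip.

Mode-by-mode reduction of switched systems is known to be delicate. Chitour et al. [2] bound the Lyapunov exponent of a singularly perturbed switched system whose fast subsystem is stable under arbitrary switching. Mode-dependent slow and fast variables are treated in [3,4]. These works have one small parameter and an externally given switching signal. Here there are two independent small parameters, and the fast variable itself triggers the switching, with no dwell time.

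On the mechanical side, the closest work is that of Cherubini, Metafune and Paparella [5]. They study two masses joined by a spring and a damper, bouncing elastically on a rigid floor under constant gravity. They prove that, generically, the $n$th flight time is asymptotic to $3/n$ times the damping time constant. Our logarithm is a truncated form of that harmonic series, and the factor 3 in Theorem 2 agrees with theirs. The long-time behavior of damped impact problems is also studied in [6]. Tracking requires, in addition, estimates that are uniform in a finite wall stiffness and that allow a sign-changing load produced by switched feedback.

This paper makes three contributions, under the restrictions stated in the abstract. First, we prove a global tracking estimate for the fourth-order closed loop, for all references with bounded position, velocity and acceleration. Second, we show that its order is sharp and find the duration of the bouncing phase. Third, we show that a short hold time removes the logarithm. Debouncing is standard practice, and hysteresis for contact detection is analyzed in [7]. What we add is an error bound that is uniform in the wall stiffness.

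Section 2 describes the model. Sections 3 and 4 contain the upper and lower bounds, and Section 5 treats the hold time. Section 6 concludes. The estimates for the tip equation are proved in the appendices.

## 2 System modeling and controller design

Let $x$ be the arm position and $y$ the tip position. The wall occupies $y>0$. Write $y^+=\max(y,0)$, and let $\sigma=1$ for $y>0$ and $\sigma=0$ otherwise. The compliant manipulator of [1] is

$$\begin{aligned}M\ddot x+b\dot x&=F_c-F_t,& F_t&=k_t(x-y)+b_t(\dot x-\dot y),\\ M_t\ddot y&=F_t-F_e,& F_e&=\sigma(k_ey+b_e\dot y).\end{aligned}\tag{2}$$

In contact, the reduced model replaces the wrist, tip and wall by the force

$$\bar F=\theta(k_tx+b_t\dot x),\qquad \theta=\frac{k_e}{k_e+k_t}.$$

**Assumption 1.** The reference $x_d$ has a locally absolutely continuous derivative, and $r:=|x_d|+|\dot x_d|+|\ddot x_d|$ is bounded.

Put $z=(z_1,z_2)=(x_d-x,\dot x_d-\dot x)$ and $F_d=\theta(k_tx_d+b_t\dot x_d)$. The controller is

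$$F_c=(1-\chi)(u_1+k_pz_1+k_dz_2)+\chi\big(u_2+k_f(F_d-F_e)+b_fz_2\big),\tag{3}$$

with bounded measurable feedforward terms $u_1,u_2$. The law of [1] has $u_1=M_a\ddot x_d$, with $M_a$ an estimate of $M$, and $u_2=F_d-b_f\dot x_d$. A commanded force different from $F_d$ can be absorbed into $u_2$.

The mode $\chi$ is a measurable function set by a trigger $q$. It equals 1 where $q>0$, equals 0 where $q<0$, and lies in $[0,1]$ where $q=0$. We distinguish two rules.

- The **contact rule** has $q=y$. It corresponds to the force-based switching suggested in [1].
- The **position rule** has $q=x$, as in the formula for the controller in [1].

Filippov solutions exist for all $t\ge0$, since the equations have linear growth. Our statements concern every solution. We assume neither uniqueness nor a finite number of switches.

The parameters $M,k_t,b_t,k_p,k_d,k_f>0$ and $b,b_f\ge0$ are fixed, while $M_t>0$, $k_e>0$ and $b_e\in[0,b_t]$ vary. Unless stated otherwise, positive constants $c,C$ and the meaning of "small" depend only on the fixed parameters. Define

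$$m=\frac{M_t}{b_t},\qquad \kappa=\frac{k_e}{b_t},\qquad \beta=\frac{b_e}{b_t},\qquad a=\frac{k_t}{b_t},\qquad N=\sqrt{m\kappa},$$

$$\mu=m+\frac1\kappa,\qquad \epsilon=\mu+m\ln(1+N).$$

With $f=\dot x+ax$, so that $\bar F=\theta b_tf$, the tip equation is

$$m\ddot y+(1+\beta\sigma)\dot y+\kappa y^+=g,\qquad g:=f-ay.\tag{4}$$

Almost everywhere on $\{y=0\}$ we have $\dot y=\ddot y=0$, and hence $f=0$.

Whenever $\chi F_e=F_e$, equations (2) and (3) give

$$\dot z=A_\chi z+\begin{bmatrix}0\\1\end{bmatrix}(w_\chi+\dot D),\qquad M\dot D=(1+k_f)(F_e-\chi\bar F)+M_t\ddot y.\tag{5}$$

This always applies under the contact rule, and it applies under the position rule while $x>0$. Here $A_\chi=(1-\chi)A_1+\chi A_2$ and $w_\chi=(1-\chi)w_1+\chi w_2$, with

$$A_i=\begin{bmatrix}0&1\\-K_i&-B_i\end{bmatrix},\qquad K_1=\frac{k_p}M,\qquad B_1=\frac{k_d+b}M,$$

$$K_2=\frac{(1+k_f)\theta k_t}M,\qquad B_2=\frac{(1+k_f)\theta b_t+b_f+b}M,$$

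$$Mw_1=M\ddot x_d+b\dot x_d-u_1,\qquad Mw_2=M\ddot x_d+b\dot x_d+F_d-u_2.$$

Without $\dot D$, (5) is the switched error system studied in [1]. We set $w=\max(|w_1|,|w_2|)$ and call the feedforward *exact* if $w=0$.

**Assumption 2.** For $\theta=1$, the system $\dot z=A_\chi z$ is exponentially stable, uniformly over all measurable $\chi$ with values in $[0,1]$.

This is stability under arbitrary switching, the property sought in [1]. By the circle criterion it holds, for example, if $B_1B_2>(\sqrt{K_2}-\sqrt{K_1})^2$ at $\theta=1$. Since $1-\theta\le a\mu$, Gronwall's inequality shows that for small $\mu$ the transition matrix of $A_\chi$ satisfies

$$\|\Phi(t,t')\|\le Ce^{-\lambda_0(t-t')},\qquad t\ge t',\tag{6}$$

with a fixed $\lambda_0>0$. With exact feedforward, the reduced model therefore predicts $z\to0$ for every reference.

## 3 Stability analysis

The term $\dot D$ contains the impact forces and is not small pointwise. We estimate its integral instead.

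A *crossing* is a time at which $y=0$ and $\dot y\ne0$. Let $S(I)$ be the sum of $|\dot y|$ over the crossings in the interior of an interval $I$.

**Lemma 1.** *Let $\hat b=\theta b_t-(1-\theta)b_e$. For $I=[t_1,t_2]$,*

$$\int_I(F_e-\sigma\bar F)\,dt=\theta M_tS(I)-\big[\theta M_t\sigma\dot y+\hat b\,y^+\big]_{t_1}^{t_2},\tag{7}$$

*where the endpoint values are limits from inside $I$.*

**Proof:** On $\{y>0\}$, equation (2) and $\theta(k_e+k_t)=k_e$ give $F_e-\bar F=-\theta M_t\ddot y-\hat b\dot y$. Integrate over each component of $\{y>0\}\cap(t_1,t_2)$. Every endpoint of a component inside $(t_1,t_2)$ contributes $\theta M_t|\dot y|$, and every crossing is an endpoint of exactly one component. The sum converges because $\ddot y$ is integrable. ∎

Up to boundary terms, the modeling error is thus the total momentum that the tip carries across the wall surface. Successive bounces add up and do not cancel.

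To bound the terms in (7), set

$$\varrho=|\dot y|+\min\big(\kappa,\sqrt{\kappa/m}\big)\,y^+,\qquad X=|x|+|\dot x|+|y|+\varrho+r+w.$$

Note that $y^+\le\mu\varrho$. For $0<\lambda\le a/2$, let

$$\|\phi\|_t=\sup_{0\le t'\le t}e^{-\lambda(t-t')}|\phi(t')|.$$

The total variation on $I$ is denoted by $\operatorname{Var}_I$. The next lemma is proved in Appendix A.

**Lemma 2.** *The following hold for any mode signal $\chi$.*

*(a) With absolute constants, and for any continuous forcing $g$ in (4),*

$$\varrho(t)\le Ce^{-c(t-t_1)/\mu}\varrho(t_1)+C\max_{t_1\le t'\le t}e^{-c(t-t')/\mu}|g(t')|.$$

*(b) For small $\mu$,*

$$\|y\|_t+\|\varrho\|_t\le Ce^{-\lambda t}\big(|y(0)|+\varrho(0)\big)+C\|f\|_t.$$

*(c) Almost everywhere $|\dot g|\le C(X+\kappa y^+)$. Moreover, $\operatorname{Var}_Ig\le C(|I|+m)\sup_IX$.*

A *flight* is a component $J$ of $\{y<0\}$. It is *complete in $I$* if both its endpoints are zeros of $y$ in $I$. For such a flight, let $v_J^-$ and $v_J^+$ be the take-off and landing speeds, and let $\gamma_J=\sup_J|g|$. In flight $m\ddot y+\dot y=g$, so

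$$m(v_J^-+v_J^+)=\int_Jg\,dt,\qquad v_J^+\le\gamma_J.\tag{8}$$

We call $J$ *short* if $|J|\le m$ and *long* otherwise. We call it *rough* if $\operatorname{Var}_Jg\ge\gamma_J/4$ and *regular* otherwise.

On a regular flight $g$ has constant sign, which is positive by (8). It follows that $v_J^->0$, since a tip at rest cannot leave the wall while $g>0$.

The main estimate is the following lemma, proved in Appendix B.

**Lemma 3.** *Let $I$ be a compact interval and $G=\operatorname{Var}_Ig+\sup_I(|g|+\varrho)$. With sums taken over the flights complete in $I$,*

$$\sum_{\rm rough}\gamma_J\le4G,\qquad \sum_{\rm short}\gamma_J|J|\le C\epsilon G,\qquad m\sum_{\rm long}(\gamma_J+v_J^-+v_J^+)\le C\mu G.\tag{9}$$

*Consequently $mS(I)\le C\epsilon G$. The constants are absolute.*

**Theorem 1.** *Let Assumptions 1 and 2 hold, and put $\lambda=\frac12\min(a,\lambda_0)$. There are $\epsilon_0,C>0$ such that, for $\epsilon\le\epsilon_0$, every solution under the contact rule satisfies*

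$$|z(t)|\le Ce^{-\lambda t}\big(|z(0)|+\epsilon|y(0)|+\epsilon\varrho(0)\big)+C\|w\|_t+C\epsilon\|r\|_t.\tag{10}$$

*The same bound holds for $\left|\int_I(F_e-\chi F_d)\right|$ on every interval $I\subset[t-1,t]\cap[0,\infty)$.*

**Proof:** Let $|I|\le1$. Lemma 2(c) gives $G\le C\sup_IX$. Under the contact rule $\chi\bar F=\sigma\bar F$ almost everywhere. Lemmas 1 and 3, together with $y^+\le\mu\varrho$, therefore give

$$\left|\int_I(F_e-\chi\bar F)\right|\le C\epsilon\sup_IX.\tag{11}$$

By (5), the oscillation of $D$ on $I$ has a bound of the same form.

Apply variation of constants to (5), and split $[0,t]$ into the intervals $I_k=[t-k-1,t-k]\cap[0,t]$. On each $I_k$, subtract from $D$ its value at an endpoint and integrate by parts. By (6), the contribution of $\dot D$ on $I_k$ is at most

$$C\epsilon e^{-\lambda_0k}\sup_{I_k}X\le C\epsilon e^{-(\lambda_0-\lambda)k}\|X\|_t.$$

Summing over $k$ and taking the weighted supremum yields

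$$\|z\|_t\le C\big(e^{-\lambda t}|z(0)|+\|w\|_t+\epsilon\|X\|_t\big).$$

On the other hand, Lemma 2(b) gives

$$\|X\|_t\le C\big(\|z\|_t+\|r\|_t+\|w\|_t+e^{-\lambda t}(|y(0)|+\varrho(0))\big).$$

For small $\epsilon$, the term $C\epsilon\|z\|_t$ can be absorbed on the left, which proves (10). The force estimate follows from (11) and $|\bar F-F_d|\le C|z|$. ∎

The input-to-state estimate of the reduced model thus holds globally for the compliant manipulator, with the additional term $C\epsilon\|r\|_t$. We show next that the order of this term cannot be improved.

## 4 Impact on a stiff environment

### 4.1 Duration of the bouncing phase

Define

$$\tau=3m\ln N=\frac32\,\frac{M_t}{b_t}\ln\frac{M_tk_e}{b_t^2}.\tag{12}$$

**Theorem 2.** *For $K\ge1$ and $0<\delta<1$ there are $m_1,N_1>0$ with the following property. Let $m\le m_1$ and $N\ge N_1$. Consider a solution, for any mode signal, with $y(t_0)=0$ and $\dot y(t_0)\ge1/K$. Suppose that $X\le K$ and $f\ge1/K$ on $[t_0,t_0+T]$, where $T\ge1/K$. Then:*

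*(i) The total time in contact during $[t_0,\ t_0+\min(T,(1-\delta)\tau)]$ is at most $\delta\min(T,\tau)$.*

*(ii) We have $y(t)>0$ whenever $t_0+(1+\delta)\tau\le t\le t_0+T$.*

The proof is in Appendix C. Under the contact rule, $\tau$ is a dead time of the force controller. During this time the arm already presses on the wall, but the tip is almost always in flight and the motion controller remains active.

### 4.2 Lower bounds on the tracking error

**Theorem 3.** *There are $c,\mu_0>0$ and a periodic reference satisfying Assumption 1, all independent of $M_t,k_e,b_e$, with the following property. For $\mu\le\mu_0$ and exact feedforward, every solution satisfies*

$$\limsup_{t\to\infty}|z(t)|\ge\begin{cases}c\min(1,\epsilon)&\text{under the contact rule},\\ c&\text{under the position rule}.\end{cases}$$

**Proof:** *The reference.* By Lemma 2(b), there is a $C_1\ge1$ such that, if eventually $|f|\le5/4$, then eventually $|y|+\varrho\le C_1$. Put

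$$c_1=\frac{1-e^{-1/8}}{8a},\qquad \ell=\frac{c_1}{C_1},\qquad T_+=\ell+2C_1+1+\frac2a.$$

Let $f_d$ be periodic and piecewise linear. In each period it equals $-1$ for a time $1/(8a)$ and $+1$ for a time $T_+$, with ramps of length $\ell$ in between. Let $x_d$ be the periodic solution of $\dot x_d+ax_d=f_d$.

The function $1-f_d$ is at most 2. It is supported on intervals of length at most $1/(4a)$, which are $T_+$ apart. Hence

$$x_d\ge\frac1a-\frac1{2a(1-e^{-2})}\ge\frac1{4a}.$$

We may assume that eventually $|f-f_d|\le1/4$ and $|z_1|\le1/(8a)$, since otherwise both conclusions hold. From now on we consider only sufficiently late periods. Since $w=0$, equation (5) gives

$$|D(t_2)-D(t_1)|\le C(1+t_2-t_1)\sup_{[t_1,t_2]}|z|.\tag{13}$$

It therefore suffices to find large increments of $D$.

*An impact in every period.* Let $P=y+\beta y^++m\dot y$. Then $|P-y|\le2\mu C_1$, $P\le3\mu C_1$ and

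$$\dot P=f-ay-\kappa y^+.\tag{14}$$

On the negative plateau, $\dot P\le-\frac12-aP$ for small $\mu$. At the end of that plateau we therefore have $y\le5\mu C_1-4c_1\le-2c_1$.

Let $t_a$ be the start of the next positive plateau. Since $|\dot y|\le C_1$, we have $y<0$ on $[t_a,t_a+\ell)$. As long as this flight continues on the plateau, $m\ddot y+\dot y\ge3/4$. For small $m$, this gives $\dot y\ge1/2$ from $t_a+\ell$ onwards.

The tip thus lands at a time $t_0\le t_a+\ell+2C_1$, with $\dot y(t_0)\ge1/2$. Moreover, $f\ge3/4$ on $[t_0,t_0+1]$.

*Position rule.* Here $x\ge1/(8a)$, so $\chi=1$. On $[t_a,t_a+\ell)$ we have $F_e=0$ and $\bar F\ge3\theta b_t/4$. For small $\mu$,

$$M\big(D(t_a+\ell)-D(t_a)\big)\le-\tfrac34(1+k_f)\theta b_t\ell+2M_tC_1\le-c.$$

The claim follows from (13).

*Contact rule, bounded $N$.* Integrating (14) over $[t_0,t_0+1]$ gives $\int\kappa y^+\ge\frac34-C\mu\ge\frac12$. In every period, then, $y$ takes a value of at least $1/(2\kappa)$ and also a negative value.

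Choose a local maximum $t_1$ with $y(t_1)\ge1/(2\kappa)$ and a local minimum $t_2$ with $y(t_2)<0$, at most three periods later. At both times $\dot y=0$. For small $\mu$ we have $\hat b\ge b_t/2$, and Lemma 1 yields

$$D(t_2)-D(t_1)\ge\frac{1+k_f}M\,\hat b\,y(t_1)\ge\frac c\kappa.$$

This proves the claim for $N$ below any fixed $N_1$, because then $\epsilon\le C(N_1)/\kappa$.

*Contact rule, large $N$.* Apply Theorem 2 with $T=1$ and $\delta=1/4$. On $I=[t_0,t_0+\min(1,3\tau/4)]$ the tip is in flight for a time of at least $\frac12\min(1,\tau)$, and $g\ge3/4$ during these flights. Sum (8) over them, allowing for one truncated flight. This gives

$$mS(I)\ge\tfrac38\min(1,\tau)-C_1m.$$

By Lemma 1 and $\mu\le2m$, the increment of $D$ on $I$ is at least $c\min(1,\tau)-Cm$. If $N\ge N_1$, with $N_1$ large and $m$ small, this is at least a constant times $\min(1,\epsilon)$. ∎

The argument for the position rule uses (5) only on an interval where $F_d>0$. Its conclusion is therefore unchanged if negative force commands are clipped to zero.

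For a given rule, let $\Gamma$ be the supremum of $\limsup_{t\to\infty}|z(t)|$ over all references with $r\le1$ and all solutions with exact feedforward.

**Corollary 1.** *Let Assumption 2 hold. Under the contact rule, $c\epsilon\le\Gamma\le C\epsilon$ for small $\epsilon$. Along any sequence with $M_t\to0$, $k_e\to\infty$ and $b_e\in[0,b_t]$,*

$$\Gamma\to0\quad\Longleftrightarrow\quad M_t\ln k_e\to0.$$

*Under the position rule, $\liminf\Gamma>0$ along every such sequence.*

**Proof:** The closed loop is positively homogeneous, so the reference of Theorem 3 can be scaled to satisfy $r\le1$. Now combine Theorems 1 and 3. Since $m\ln m\to0$, the condition $\epsilon\to0$ is equivalent to $M_t\ln k_e\to0$. ∎

For example, take $b_e=0$, $k_e=k_te^{M/M_t}$ and $M_t\to0$. All four conditions in (1) hold in the limit. Yet the worst-case error stays bounded away from zero under both rules.

## 5 Switching rule design

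### 5.1 Motivation and design

In (9), only the short flights contribute a logarithm. This suggests keeping the force controller active during those flights. The **hold rule** uses the trigger

$$q(t)=\max\{y(t'):\ \max(0,t-m)\le t'\le t\}.$$

The force mode is thus kept for a time $m=M_t/b_t$ after contact is lost. The rule needs a timer but no knowledge of $k_e$.

### 5.2 Stability with a hold time

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $\mu$ be small. Every solution under the hold rule satisfies both estimates of Theorem 1 with $\epsilon$ replaced by $\mu$. In particular,*

$$\Gamma\le C\left(\frac{M_t}{b_t}+\frac{b_t}{k_e}\right).$$

**Proof:** Since $\chi=1$ in contact, (5) applies. It suffices to prove (11) with $\mu$ in place of $\epsilon$, because the rest of the proof of Theorem 1 is unchanged.

Let $|I|\le1$. We have

$$\int_I(F_e-\chi\bar F)=\int_I(F_e-\sigma\bar F)-\theta b_t\int_{I\cap\{y<0\}}\chi f.$$

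In any flight, $\chi$ vanishes after a time $m$. The at most two incomplete flights therefore contribute $O(m\sup_IX)$. In a complete flight, $|y|\le m\sup_I\varrho$ wherever $\chi\ne0$, so $f$ can be replaced by $g$ at the same total cost.

By (7) and (8), the expression above equals $\theta b_t\sum_J\Delta_J+O(\mu\sup_IX)$, where

$$\Delta_J=m(v_J^-+v_J^+)-\int_J\chi g=\int_J(1-\chi)g.$$

There are three cases.

- On a long flight, $|\Delta_J|\le m(v_J^-+v_J^++\gamma_J)$.
- On a short flight that is rough or starts at $t=0$, $|\Delta_J|\le m\gamma_J$.
- Any other short flight has $v_J^->0$ and is immediately preceded by contact. Hence $\chi=1$ throughout it, and $\Delta_J=0$.

By (9) and Lemma 2(c), $\sum_J|\Delta_J|\le C\mu\sup_IX$. ∎

### 5.3 Discussion

Under Assumption 2, and for small $\mu$, the three rules compare as follows.

| Trigger | Worst-case steady-state error $\Gamma$ |
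|---|---|
| Arm position | at least $c$ |
| Tip contact | of exact order $\epsilon$ when $\epsilon$ is small, at least $c$ otherwise |
| Tip contact, held for a time $M_t/b_t$ | at most $C\mu$ |

The example in [1] has $M_t=0.05$ kg, $b_t=171$ Ns/m and $k_e=10^6$ N/m. This gives $N\approx1.3$, outside the logarithmic regime.

For the same wrist and $k_e=10^8$ N/m we have $N\approx13$, and (12) gives $\tau\approx2.3$ ms. This is comparable to the time scale $K_2^{-1/2}\approx3.2$ ms of the force loop in that example. These figures only evaluate an asymptotic formula, since we have not computed the thresholds in the theorems.

## 6 Conclusion

For contact-triggered switching and a reduced model that is stable under arbitrary switching, we have found the exact order of the tracking error caused by a light tip. In the light-tip, stiff-wall limit, the exact tracking predicted by the reduced model is recovered precisely when $M_t\ln k_e\to0$. A hold time of $M_t/b_t$ removes this condition.

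The lower bounds concern accuracy under reduced-model feedforward and do not assert instability. All results are for one contact direction and $b_e\le b_t$. Walls whose damping grows without bound as they stiffen are not covered.

## Appendix A Bounds on the tip motion

The appendices use the fast time $s=t/m$, with a prime denoting $d/ds$. Put $Y=y/m$, $V=Y'=\dot y$ and $h=1+N^{-2}=\mu/m$. Then

$$V'+(1+\beta\sigma)V+N^2Y^+=g,\qquad \varrho=|V|+\min(N,N^2)Y^+.\tag{15}$$

We repeatedly use the standard device of adding a position-velocity cross term to an energy.

**Proof of Lemma 2.** (a) Let

$$H=\tfrac12V^2+\tfrac12Y^+V+\tfrac12\Big(N^2+\frac{1+\beta}2\Big)(Y^+)^2.$$

This function is comparable to $V^2+(1+N^2)(Y^+)^2$, with absolute constants. Its derivative is

$$H'=g\big(V+\tfrac12Y^+\big)-\big(1+\beta\sigma-\tfrac\sigma2\big)V^2-\tfrac12N^2(Y^+)^2\le-\frac chH+C|g|\sqrt H.$$

After decreasing $c$, we obtain

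$$\sqrt{H(s)}\le e^{-c(s-s_0)/h}\sqrt{H(s_0)}+Ch\max_{s_0\le\tilde s\le s}e^{-c(s-\tilde s)/h}|g(\tilde s)|.$$

For $N\ge1$ this is the claim, since $h\le2$ and $\sqrt H$ is comparable to $\varrho$. For $N<1$, multiplying by $N^2$ gives the claimed bound for $N^2Y^+$. The bound for $V$ then follows from $|V|'\le-|V|+|g|+N^2Y^+$.

(b) In flight, $P=y+m\dot y$ satisfies $\dot P=-aP+f+am\dot y$. At take-off $|P|=m|\dot y|$, and at time zero $|P|\le|y(0)|+m\varrho(0)$. In contact, $y\le\mu\varrho$. Therefore

$$\|y\|_t\le C\big(e^{-\lambda t}|y(0)|+\|f\|_t+\mu\|\varrho\|_t\big).$$

If $\lambda\le c/\mu$, part (a) gives

$$\|\varrho\|_t\le C\big(e^{-\lambda t}\varrho(0)+\|f\|_t+\|y\|_t\big).$$

For small $\mu$, these two inequalities imply (b).

(c) We have $\dot g=\ddot x+a(\dot x-\dot y)$ and $|F_e|\le b_t(\kappa y^++|\dot y|)$. The pointwise bound follows from (2) and (3). Integrating (4) gives $\int_I\kappa y^+\le C(|I|+m)\sup_IX$, which proves the variation bound. ∎

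## Appendix B Momentum carried across the wall surface

We first consider a positive load $g$. Put

$$Z=Y-\frac g{N^2},\qquad E_*=\frac{g^2}{2N^2},\qquad E=\tfrac12V^2+U,$$

where $U=\frac12N^2Z^2$ for $Y\ge0$ and $U=E_*-gY$ for $Y\le0$. The function $U$ is $C^1$ in $(Y,g)$. Note that $Y\le0$ implies $E\ge E_*$.

Let $R=U$ in contact and $R=E_*$ otherwise. Then $\partial_YU=N^2Y^+-g$, $\partial_gU=-Z$ and $Z\partial_YU=U+R$. For any constant $\eta$, it follows that

$$(E+\eta ZV)'=-(1+\beta\sigma-\eta)V^2-\eta(U+R)-\eta(1+\beta\sigma)ZV-g'\Big(Z+\frac{\eta V}{N^2}\Big).\tag{16}$$

**Lemma 4.** *Suppose that $Y(0)=0$, $|V(0)|\le K$ and $1/K\le g\le K$ on $[0,s_*]$, with $g$ absolutely continuous. On this interval, with constants depending only on $K$,*

$$\varrho\le C,\qquad E\le Ch,\qquad |Z|\le C\big(E+\sqrt E/N\big).\tag{17}$$

*For a suitable $\eta=c/h$, the function $W=E+\eta ZV$ satisfies $E/2\le W\le2E$ and*

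$$W'\le-\frac chW+C|g'|\big(W+\sqrt W/N\big).\tag{18}$$

*If also $\operatorname{Var}g\le1$, then the total fast time in flight is at most $Ch\ln(2+N)$, and $\int V^2\,ds\le Ch$.*

**Proof:** Lemma 2(a) gives $\varrho\le C$, and hence $U\le Ch$ in contact. In flight $Y+V$ increases, so $Y\ge-C$ and again $U\le Ch$.

In contact $|Z|=\sqrt{2U}/N$, and in flight $g|Z|=U+E_*\le2U$. This proves (17), and also $Z^2\le ChU$.

For $\eta=c/h$ with $c$ small, we thus have

$$\eta|ZV|\le\tfrac12E,\qquad 2\eta|ZV|\le\tfrac14V^2+4\eta^2Z^2\le\tfrac14V^2+\tfrac12\eta U.$$

Also $\eta|V|/N^2\le C\sqrt E/N$. Substituting these bounds in (16) proves (18).

In flight $W\ge cN^{-2}$, so (18) gives

$$\big(\ln(W+N^{-2})\big)'\le-\frac ch\mathbf 1_{\{Y<0\}}+C|g'|.$$

Since $N^{-2}\le W+N^{-2}\le Ch$, integration bounds the time in flight. Finally, integrating (16) with $\eta=0$ and using $|Z|\le Ch$ bounds $\int V^2$. ∎

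**Proof of Lemma 3.** The bound for rough flights follows from their definition, because the flights are disjoint. It also bounds their share of $\sum_{\rm short}\gamma_J|J|$ and $m\sum_{\rm long}\gamma_J$ by $4mG$.

*Grouping the regular flights.* It suffices to treat an arbitrary finite family of regular flights. Let $J_1$ be the first and put $\gamma=\gamma_{J_1}$. Group with $J_1$ each later flight $J$ of the family for which the variation of $g$ from the start of $J_1$ to the end of $J$ is at most $\gamma/2$. Repeat with the first remaining flight.

For each group except the last, the variation from its start to the end of the first flight of the next group exceeds $\gamma/2$. These intervals cover almost every time at most twice. Hence

$$\sum_{\rm groups}\gamma\le4\operatorname{Var}_Ig+\sup_I|g|\le4G.\tag{19}$$

*Contribution of one group.* Throughout the span of a group, $\gamma/2\le g\le3\gamma/2$. By (8), $J_1$ ends with speed at most $\gamma$. Apply Lemma 4 to $(Y/\gamma,g/\gamma)$ from that landing, with $K=2$. The later flights of the group have total duration at most $C\mu\ln(2+N)\le C\epsilon$ in the original time. In addition, $\int V^2ds\le Ch\gamma^2$.

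A long flight contains a fast-time interval of length one. Identify it with $[0,1]$, and multiply $V'+V=g$ by $\varphi(s)=s(1-s)$. This gives

$$\int_0^1V(\varphi-\varphi')\,ds=\int_0^1g\varphi\,ds\ge\frac\gamma{12}.$$

By Cauchy–Schwarz, each long flight in the group contributes at least $c\gamma^2$ to $\int V^2ds$. There are therefore at most $Ch$ of them.

Including $J_1$, the group contributes at most $C\epsilon\gamma$ to $\sum_{\rm short}\gamma_J|J|$ and at most $C\mu\gamma$ to $m\sum_{\rm long}\gamma_J$. Now sum over the groups, using (19).

*Speeds of long flights.* The landing speeds are bounded by (8). Consider a long flight $J$ with $v_J^->0$. Unless it starts at time zero, it is immediately preceded by a contact interval. Let $J^*$ consist of that contact interval and, if the contact began with positive speed, of the flight just before it.

The intervals $J^*$ have disjoint interiors. With at most one exception, $J^*$ exists, lies in $I$ and starts at a zero of $y$. For the exception we use $v_J^-\le G$. For the others, (8) and Lemma 2(a) give

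$$v_J^-\le C\sup_{J^*}|g|\le C\big(\gamma_J+\operatorname{Var}_{J^*}g\big).$$

Summation completes the proof of (9).

Finally, every crossing is an endpoint of exactly one flight. The incomplete flights contribute at most $2G$ to $S(I)$. A short flight satisfies $m(v_J^-+v_J^+)\le\gamma_J|J|$ by (8). Thus (9) implies $mS(I)\le C\epsilon G$. ∎

## Appendix C Decay of the bouncing motion

**Proof of Theorem 2.** Measure the fast time from $t_0$. Constants may depend on $K$. We first choose a small $\alpha>0$, depending on $K$ and $\delta$, and then take $m$ small and $N$ large. Dependence on $\alpha$ is marked by a subscript.

Since $y^+\le2mK$, the load $g=f-ay$ lies between two positive constants. Lemma 4 applies, with $h\le2$. Lemma 2(c) gives

$$|g'|\le Cm(1+N^2Y^+),\qquad \int_{s_0}^s|g'|\le Cm(1+s-s_0).\tag{20}$$

Suppose that a function $\Theta\ge0$ satisfies $\Theta'\le-k\Theta+C|g'|(\Theta+\sqrt\Theta/N)$ with $k\ge c$. Gronwall's inequality for $\sqrt\Theta$, together with (20), then yields

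$$\sqrt{\Theta(s)}\le Ce^{-(k/2-Cm)(s-s_0)}\sqrt{\Theta(s_0)}+Cm/N.\tag{21}$$

Apply this to $W$. It shows that $E\le\alpha^2$ for $s\ge s_\alpha$, where $s_\alpha$ is independent of $m$ and $N$.

For such $s$ and $N\ge1/\alpha$, (17) gives $|ZV|\le C\alpha E$. Hence $\hat W:=E+\frac23ZV=(1+O(\alpha))E$. With $\eta=2/3$, equation (16) becomes

$$\hat W'=-\tfrac23E-\tfrac23R-\beta\sigma V^2+O(\alpha E)+O\big(|g'|(E+\sqrt E/N)\big).\tag{22}$$

*Part (ii).* Apply (21) to $\hat W$ from $s_\alpha$, with $k=\frac23-C\alpha$. For $s\ge3(1+\delta)\ln N$ we get

$$\sqrt E\le C_\alpha N^{-1-\delta/2}+Cm/N<\sqrt{E_*}.$$

Thus $Y>0$.

*Part (i).* Put $s_2=\min(T/m,\ 3(1-\delta)\ln N)$. Let $s_1\le s_2$ be maximal such that $E\ge N^{\delta-2}$ on $[0,s_1]$. This is well defined because $E(0)\ge c$. On this interval $E_*\le CN^{-\delta}E$ and $\sqrt E/N\le E$.

We first bound the time in contact. During a contact, write $V=\sqrt{2E}\cos\vartheta$ and $NZ=\sqrt{2E}\sin\vartheta$. By (20), $|g'|\le CmN\sqrt E$. Therefore

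$$\vartheta'=N+\frac{(1+\beta)NZV-g'V/N}{2E}\ge N-C\ge\frac N2.$$

Contact also implies $NZ>-\sqrt{2E_*}>-\sqrt{2E}$, so $\sin\vartheta\ne-1$. Each contact thus lasts at most $4\pi/N$.

Each take-off speed equals $\sqrt{2(E-E_*)}\ge N^{\delta/2-1}$, and $|V'|\le C$ in flight. Successive contacts are therefore at least $cN^{\delta/2-1}$ apart. Consequently

$$\int_0^{s_1}\sigma\,ds\le\frac{4\pi}N+CN^{-\delta/2}s_1.\tag{23}$$

It remains to show that $s_1=s_2$. Equation (16) with $\eta=0$ gives $E'\ge-(4+C|g'|)E$ on $[0,s_1]$. Hence $E\ge c_\alpha$ up to the time $\min(s_\alpha,s_1)$.

On $[s_\alpha,s_1]$, equation (22) and $R\le\sigma E+E_*$ give

$$(\ln\hat W)'\ge-\tfrac23-C\big(\alpha+\sigma+N^{-\delta}+|g'|\big).$$

Integrating, and using (20) and (23), we obtain

$$E(s_1)\ge c_\alpha\exp\Big(-\big(\tfrac23+C\alpha+Cm+CN^{-\delta/2}\big)s_1\Big)\ge c_\alpha N^{3\delta/2-2}>N^{\delta-2}.$$

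By maximality, $s_1=s_2$.

Now multiply (23) by $m$. Both $m$ and $ms_2$ are at most $\min(T,\tau)$. The time in contact is therefore at most $CN^{-\delta/2}\min(T,\tau)$, which proves (i) for large $N$. ∎
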